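\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\win}{w_{\mathrm{in}}}
\newcommand{\wout}{w_{\mathrm{out}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thrm}{Theorem}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{cnjctr}[thrm]{Conjecture}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{assumption}[thrm]{Assumption}
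\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title[A Littlewood inequality and the BIBO gain of energy-preserving models]{A Littlewood inequality for Hankel operators and the BIBO gain of energy-preserving models of 1-D hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the impulse response of a stable continuous-time linear system of McMillan degree $N$ has $L^1$-norm at least $\frac{1}{50}\sigma_N\log N$, where $\sigma_N$ is the smallest non-zero Hankel singular value. This follows from an inequality for Hankel operators on finite or infinite horizons, which contains Littlewood's $L^1$-bound for exponential sums. As a consequence, the bounded-input bounded-output (BIBO) gain of energy-preserving finite-dimensional models of a 1-D port-Hamiltonian system without interior damping grows at least like $\log N$. No convergent sequence of such models is therefore uniformly BIBO stable. For BIBO stable systems in this class with a Lipschitz Hamiltonian and characteristic speeds of constant multiplicity, we construct convergent models that attain the logarithmic rate.
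\end{abstract}

\maketitle

\section{Introduction}
Strings, beams, transmission lines and their networks are described by hyperbolic equations of port-Hamiltonian type,
\begin{equation*}
\frac{\partial x}{\partial t}=P_1\frac{\partial}{\partial\xi}(\Ham x)+P_0(\Ham x),
\end{equation*}
which are controlled and observed through the ends of an interval \cite{JZ}. For simulation and controller design they are replaced by finite-dimensional models, and much work has gone into doing so without losing their system-theoretic properties. Structure-preserving discretisations retain the exact energy balance \cite{Golo,PFEM}. Other schemes are designed so that observability constants or decay rates are uniform in the mesh \cite{BIW,CM,Zuazua,Prop}. All of these are $L^2$-properties.

Amplitude constraints, and methods such as funnel control \cite{BPS}, call instead for \emph{bounded-input bounded-output (BIBO) stability}, that is, for an estimate $\|y\|_{L^\infty}\le\gamma\|u\|_{L^\infty}$ between input and output. This is a consequence of exponential stability in finite dimensions, but not in infinite dimensions \cite{SWZ,AW}. For the equations above, Schwenninger and Wierzba \cite{SW} obtained sufficient conditions by expanding the transfer function in a Neumann series. The contrast they draw between the two settings leads to the question of this paper: \emph{can the BIBO estimate of a hyperbolic system be shared, with a single constant, by finite-dimensional models that keep its structure?}

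For particular schemes the answer is classical. Non-dissipative translation-invariant difference schemes for the transport equation are unstable in the maximum norm unless they are exact shifts \cite{Thomee,BT}. Such results rest on the symbol of the scheme. They do not cover general meshes, spectral methods or reduced-order models. For an arbitrary stable scalar system with impulse response $g$ and Hankel singular values $\sigma_1\ge\dots\ge\sigma_N>0$, the standard estimates are
\begin{equation*}
\sigma_1\le\|g\|_{L^1}\le 2(\sigma_1+\dots+\sigma_N),
\end{equation*}
see \cite{GCP} and, for discrete time, \cite{BD}. For a lossless filter these only place $\|g\|_{L^1}$ between $1$ and $2N$. We know of no earlier general lower bound that grows with $N$.

Our main result, Theorem~\ref{thm:main}, supplies one. For every stable continuous-time system of McMillan degree $N$ it gives
\begin{equation}\label{eq:intro}
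\|g\|_{L^1}\ge\frac{\sigma_N}{50}\log N .
\end{equation}
It also holds on finite horizons, where no stability is needed, and has a version for Hilbert--Schmidt Hankel operators of infinite rank. We deduce that the question above has a negative answer for \emph{every} continuous-time approximation that is uniformly controllable and observable (Corollary~\ref{cor:gramians}). If $P_0$ is skew-adjoint, the same holds for \emph{every} continuous-time approximation that preserves the energy balance (Theorem~\ref{thm:lower}). In both cases the gain grows at least like $\log N$. This rate is optimal. Suppose that the system is BIBO stable, $P_0$ is skew-adjoint, $\Ham$ is Lipschitz and the characteristic speeds have constant multiplicity. Then there are convergent energy-preserving models with gain $O(\log N)$. They are moreover uniformly exponentially stable and have bounded $L^p$-gains for each $1<p<\infty$ (Theorem~\ref{thm:upper}).

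The finite-horizon form of \eqref{eq:intro} contains the bound $\|\sum_{k=1}^N e^{in_kt}\|_{L^1(0,2\pi)}\ge c\log N$ for distinct integers $n_k$. This was conjectured by Littlewood and proved by Konyagin \cite{Konyagin} and by McGehee, Pigno and Smith \cite{MPS}. Nazarov \cite{Nazarov} extended it to separated real frequencies; see \cite{JS} for a survey. The last step of our proof is a version of the test function construction of \cite{MPS}. That construction, however, starts from partial sums of almost orthogonal exponentials, whereas the poles of a linear system may be complex, clustered or multiple. The new ingredient is a substitute for partial sums which does not refer to the poles at all. We show that frequency cut-offs nearly preserve the Hankel structure, and we use this to turn a gap in the singular values into a pointwise bound.

Section~\ref{sec:class} introduces the systems and their models. Section~\ref{sec:hankel}, which can be read on its own, proves the inequality for Hankel operators. Section~\ref{sec:lower} applies it to energy-preserving models, and Section~\ref{sec:upper} constructs the optimal ones.

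\subsection{Notation}
Let $\K$ be $\R$ or $\C$ and let $\C_0=\{s\in\C\mid\re s>0\}$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the corresponding inner products. Lebesgue norms of matrix functions refer to $|\cdot|$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_{S_1}$ and $\|\cdot\|_{S_2}$.

If $\omega\mapsto F(i\omega)$ is the Fourier transform of a finite measure on $\R$, then $\|F\|_\M$ is the total variation of that measure. A square matrix function is \emph{inner} if it is bounded and holomorphic on $\C_0$ and has unitary boundary values. The letter $c$ denotes positive constants that may change from line to line.

\section{Hyperbolic boundary control systems and their models}\label{sec:class}
We consider hyperbolic boundary control systems (hBCS) on $[a,b]$ given by
\begin{equation}\label{eq:hBCS}
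\frac{\partial x}{\partial t}=P_1\frac{\partial}{\partial\xi}(\Ham x)+P_0(\Ham x),\qquad
\begin{bmatrix}u(t)\\y(t)\end{bmatrix}=W\begin{bmatrix}(\Ham x)(b,t)\\(\Ham x)(a,t)\end{bmatrix},
\end{equation}
where $x$, $u$ and $y$ take values in $\K^n$.

\begin{assumption}\label{ass:class}\leavevmode
\begin{enumerate}
\item $P_1=P_1^*\in\K^{n\times n}$ and $W\in\K^{2n\times2n}$ are invertible.
\item $P_0,\Ham\in L^\infty([a,b],\K^{n\times n})$ satisfy $P_0^*=-P_0$ and $\Ham=\Ham^*\ge c\,\id$.
\item For $u=0$ the equation generates a $C_0$-semigroup on $L^2([a,b],\K^n)$.
\end{enumerate}
\end{assumption}

This is the class of \cite{SW}, restricted to skew-adjoint $P_0$. Thus energy may be dissipated at the boundary, but not in the interior. Let $\Phi^s$ be the propagator from $a$ to $b$ of
\begin{equation}\label{eq:ode}
P_1v'=(s\Ham^{-1}-P_0)v .
\end{equation}
By \cite[Sec.~3.1]{SW}, the transfer function $\G$ is determined on some right half-plane by
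\begin{equation}\label{eq:transfer}
\begin{bmatrix}\id\\\G(s)\end{bmatrix}=W\begin{bmatrix}\Phi^s\\\id\end{bmatrix}X(s)
\end{equation}
with an invertible matrix $X(s)$. The hBCS is BIBO stable if and only if $\G$ is the Laplace transform of a finite measure on $[0,\infty)$ \cite[Thm.~3.4]{SWZ}.

Integration by parts shows that classical solutions obey the energy balance
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\int_a^b x^*\Ham x\dd\xi=\big[(\Ham x)^*P_1(\Ham x)\big]_a^b=:\mathcal P(u,y).
\end{equation*}
Here $\mathcal P$ is a Hermitian form of signature $(n,n)$ which depends only on $P_1$ and $W$. We may therefore fix an invertible $V\in\K^{2n\times2n}$ such that
\begin{equation}\label{eq:waves}
\mathcal P(u,y)=|\win|^2-|\wout|^2\qquad\text{whenever}\qquad
\begin{bmatrix}u\\y\end{bmatrix}=V\begin{bmatrix}\win\\\wout\end{bmatrix}.
\end{equation}
We put $\kappa=\|V\|\,\|V^{-1}\|$.

\subsection{Finite-dimensional models}
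Consider a system
\begin{equation}\label{eq:model}
\dot x=Ax+Bu,\qquad y=Cx+Du
\end{equation}
with $n$ inputs, $n$ outputs and state space $\K^N$, and let $g(t)=Ce^{tA}B$. For $T\in(0,\infty]$ its \emph{BIBO gain} $\gamma_T\in[0,\infty]$ is the best constant in $\|y\|_{L^\infty(0,T)}\le\gamma_T\|u\|_{L^\infty(0,T)}$ for $x(0)=0$. Testing with continuous inputs that vanish at the time of observation shows that each row of $g$ has $L^1(0,T)$-norm at most $\gamma_T$. Hence
\begin{equation}\label{eq:gain}
n^{-1}\|g\|_{L^1(0,T)}\le\gamma_T\le|D|+\|g\|_{L^1(0,T)} .
\end{equation}

\begin{dfntn}
The system \eqref{eq:model} is an \emph{energy-preserving model} of \eqref{eq:hBCS} if $\frac{\mathrm d}{\mathrm dt}|x|^2=\mathcal P(u,y)$ along all its solutions, that is, if
\begin{equation}\label{eq:balance}
2\re x^*(Ax+Bu)=\mathcal P(u,Cx+Du)\qquad\text{for all }x\in\K^N,\ u\in\K^n .
\end{equation}
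\end{dfntn}

Any positive definite quadratic energy becomes $|x|^2$ after a change of basis. The definition thus covers every scheme that reproduces the energy balance, however it was derived.

\begin{xmpl}\label{ex:transport}
For $\partial_tx=\partial_\xi x$ on $[0,1]$ with $u=x(1,\cdot)$ and $y=x(0,\cdot)$ we have $\G(s)=e^{-s}$ and $V=\id$, and the BIBO gain is $1$. The transfer functions of the energy-preserving models are the rational inner functions, or all-pass filters. The box scheme with $N$ cells yields $\big(\frac{2N-s}{2N+s}\big)^N$, whose gain is of order $\sqrt N$, see \cite{BT}. The upwind scheme yields $(1+s/N)^{-N}$. It has gain $1$, but does not preserve energy.
\end{xmpl}

\begin{lmm}\label{lem:degree}
Let Assumption~\ref{ass:class} hold. If a sequence of rational matrix functions converges to $\G$ pointwise on a right half-plane, then their McMillan degrees tend to infinity.
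\end{lmm}
\begin{proof}
Otherwise $\G$ is a limit of rational functions of bounded degree and hence rational. By \eqref{eq:transfer}, so is $s\mapsto\Phi^s$. For real $s>0$ and a solution $v$ of \eqref{eq:ode}, the function $q=v^*P_1v$ satisfies $q'=2s\,v^*\Ham^{-1}v\ge cs|q|$. If $P_1$ has a positive eigenvalue, fix $v(a)$ with $q(a)>0$. Then $q(b)\ge e^{cs(b-a)}q(a)$. If $P_1$ is negative definite, then $0<|q(b)|\le e^{-cs(b-a)}|q(a)|$ for any fixed $v(a)\ne0$. In neither case is $q(b)$ a rational function of $s$.
\end{proof}

\section{A Littlewood inequality for Hankel operators}\label{sec:hankel}
Throughout this section let $T\in(0,\infty]$, $I=(0,T)$ and $\Omega=(0,2T)$. For $0\ne g\in L^1(\Omega,\C^{n\times n})$ the \emph{Hankel operator with horizon $T$} is
\begin{equation*}
(\Gamma u)(t)=\int_I g(t+r)u(r)\dd r,\qquad u\in L^2(I,\C^n),\quad t\in I.
\end{equation*}
Rectangular $g$ are included by adding zero entries. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\Gamma$. Let $\rho(\tau)$ be the distance of $\tau\in\R$ from $\R\setminus\Omega$, which is also the length of $I_\tau=I\cap(\tau-I)$. We assume that $\Gamma$ is Hilbert--Schmidt and write
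\begin{equation*}
K=\int_\Omega|g|\dd\tau,\qquad E=\sum_k\sigma_k^2=\int_\Omega\rho\,|g|^2\dd\tau,\qquad \delta^2=\sum_{\sigma_k<1}\sigma_k^2 .
\end{equation*}
By Young's inequality $\sigma_1\le K$. Finally, let $f=\sqrt\rho\,g$, extended by zero to $\R$, so that $\|f\|_{L^2}^2=E$.

\subsection{Frequency cut-offs}
We identify Hilbert--Schmidt operators on $L^2(\R,\C^n)$ with their kernels. Define $\J\colon L^2(\R,\C^{n\times n})\to L^2(\R^2,\C^{n\times n})$ by
\begin{equation*}
(\J h)(t,r)=\rho(t+r)^{-1/2}h(t+r)\quad\text{for }t,r\in I,
\end{equation*}
and by zero elsewhere. Then $\J f$ is the operator $\Gamma$, extended by zero. The adjoint is
\begin{equation*}
(\J^*\Lambda)(\tau)=\rho(\tau)^{-1/2}\int_{I_\tau}\Lambda(\tau-r,r)\dd r\quad\text{for }\tau\in\Omega,
\end{equation*}
and zero elsewhere, so that $\J^*\J h=1_\Omega h$. The Cauchy--Schwarz inequality, applied to each term of the singular value decomposition of $\Lambda$, gives
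\begin{equation}\label{eq:trace}
\sqrt\rho\,|\J^*\Lambda|\le\|\Lambda\|_{S_1}\quad\text{almost everywhere.}
\end{equation}

For $\omega\in\R$ let $\chi=\chi_\omega$ be the orthogonal projection of $L^2(\R)$ onto the functions whose Fourier transform is supported in $[\omega,\infty)$. It acts entrywise on vectors and matrices, and we put $f_\omega=\chi_\omega f$. Applying $\chi$ to the first variable of a kernel $\Lambda$ gives the operator $\chi\Lambda$. Applying it to the second variable gives $\Lambda\chi'$, where $\chi'$ is the orthogonal projection $h\mapsto\overline{\chi\bar h}$.

The operators $\chi\Gamma$ and $\Gamma\chi'$ are no longer Hankel operators. Our first lemma shows that they are close to one when $K^2$ is much smaller than $E$.

\begin{lmm}\label{lem:commutator}
Let $0<\varepsilon\le\frac1{10}$ and $\eta=K\sqrt{\log(1/\varepsilon)}+\sqrt{\varepsilon E}$. Then for every $\omega\in\R$
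\begin{equation*}
\|1_{\R\setminus\Omega}f_\omega\|_{L^2}\le\eta,\qquad
\|\chi\Gamma-\J f_\omega\|_{S_2}\le\eta,\qquad
\|\Gamma\chi'-\J f_\omega\|_{S_2}\le\eta .
\end{equation*}
\end{lmm}
\begin{proof}
The third estimate follows from the second by exchanging $t$ and $r$. Define $m\colon\R\to L^2(\R)$ by $m(\tau)=\rho(\tau)^{-1/2}1_{I_\tau}$ on $\Omega$ and by zero elsewhere. In the coordinates $(\tau,r)=(t+r,r)$ the map $\J$ is multiplication by $m$. As $\chi$ commutes with translations, the second quantity is the $L^2$-norm of $\chi(mf)-m\chi f$. The first is the same expression with $1_\Omega$ in place of $m$.

Both multipliers satisfy
\begin{equation}\label{eq:holder}
\|m(\tau)-m(\tau')\|^2\le2\min\Big\{1,\frac{|\tau-\tau'|}{\rho(\tau')}\Big\},\qquad\tau\in\R,\ \tau'\in\Omega .
\end{equation}
Indeed, if $\tau\notin\Omega$, then the left side equals $1$ and $|\tau-\tau'|\ge\rho(\tau')$. If $\tau\in\Omega$, then it vanishes for $1_\Omega$, and for $m$ it equals
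\begin{equation*}
2-\frac{2|I_\tau\cap I_{\tau'}|}{\sqrt{|I_\tau||I_{\tau'}|}}\le\frac{2|I_\tau\,\triangle\,I_{\tau'}|}{|I_\tau\cup I_{\tau'}|},
\end{equation*}
where the symmetric difference has measure at most $|\tau-\tau'|$.

The operator $\chi-\frac12$ is the $L^2$-limit of the truncated convolutions with $ie^{i\omega\tau}/(2\pi\tau)$. By \eqref{eq:holder} it therefore suffices to bound the $L^2(\R)$-norm of $\int_\Omega q(\cdot,\tau')|f(\tau')|\dd\tau'$, where
\begin{equation*}
q(\tau,\tau')=\frac{\min\{1,|\tau-\tau'|/\rho(\tau')\}^{1/2}}{\sqrt2\,\pi\,|\tau-\tau'|} .
\end{equation*}
Write $q=q_1+q_2$, with $q_1$ the restriction of $q$ to $|\tau-\tau'|\ge\varepsilon\rho(\tau')$. Then
\begin{equation*}
\int_\R q_1(\tau,\tau')^2\dd\tau=\frac{1+\log(1/\varepsilon)}{\pi^2\rho(\tau')}\le\frac{\log(1/\varepsilon)}{\rho(\tau')} .
\end{equation*}
By Minkowski's inequality, $q_1$ contributes at most $K\sqrt{\log(1/\varepsilon)}$. Wherever $q_2\ne0$ we have $1-\varepsilon\le\rho(\tau)/\rho(\tau')\le1+\varepsilon$. Hence the integral of $q_2$ in either variable is at most
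\begin{equation*}
\frac{4\sqrt\varepsilon}{\sqrt2\,\pi}\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{1/2}\le\Big(\frac{88\,\varepsilon}{9\pi^2}\Big)^{1/2}\le\sqrt\varepsilon .
\end{equation*}
By Schur's test, $q_2$ contributes at most $\sqrt{\varepsilon E}$.
\end{proof}

If all non-zero coefficients of a trigonometric polynomial have modulus at least $1$, then its maximum is bounded by its mean square. The next lemma is the counterpart of this fact for Hankel operators.

\begin{lmm}\label{lem:flat}
Let $\eta$ be as in Lemma~\ref{lem:commutator}. For every $\omega\in\R$ there is a function $h$, vanishing outside $\Omega$, such that
\begin{equation*}
\sqrt\rho\,|h|\le\big(\|f_\omega\|_{L^2}+\eta\big)^2\quad\text{a.e.}\qquad\text{and}\qquad\|f_\omega-h\|_{L^2}\le\delta+3\eta .
\end{equation*}
\end{lmm}
\begin{proof}
Let $\Gamma_1$ be the part of the singular value decomposition of $\Gamma$ with $\sigma_k\ge1$. Then $\|\Gamma-\Gamma_1\|_{S_2}=\delta$, and $\Gamma_1=\Gamma\Gamma_1^+\Gamma$, where the Moore--Penrose inverse $\Gamma_1^+$ has norm at most $1$. By Lemma~\ref{lem:commutator}, the operator $\Lambda=\chi\Gamma_1\chi'=(\chi\Gamma)\Gamma_1^+(\Gamma\chi')$ satisfies
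\begin{equation*}
\|\Lambda\|_{S_1}\le\|\chi\Gamma\|_{S_2}\|\Gamma\chi'\|_{S_2}\le\big(\|f_\omega\|_{L^2}+\eta\big)^2 .
\end{equation*}
Moreover,
\begin{equation*}
\Lambda-\J f_\omega=\chi(\Gamma_1-\Gamma)\chi'+\chi(\Gamma\chi'-\J f_\omega)+(1-\chi)(\chi\Gamma-\J f_\omega)
\end{equation*}
has Hilbert--Schmidt norm at most $\delta+2\eta$. Put $h=\J^*\Lambda$. The first claim follows from \eqref{eq:trace}, and the second from $f_\omega-h=1_{\R\setminus\Omega}f_\omega+\J^*(\J f_\omega-\Lambda)$.
\end{proof}

\subsection{Outer functions}
Let $H^\infty_+$ consist of the boundary functions on $\R$ of the bounded holomorphic functions on the upper half-plane. Multiplication by an element of $H^\infty_+$ leaves the range of every $\chi_\omega$ invariant. For functions on $\Omega$ put $\|\beta\|_\rho^2=\int_\Omega|\beta|^2\rho^{-1}\dd\tau$. The Hilbert transform is unbounded for this weight. We avoid it by prescribing the modulus of an outer function on $\Omega$ only.

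\begin{lmm}\label{lem:outer}
Let $\beta\colon\Omega\to[0,\infty)$ be measurable with $\|\beta\|_\rho<\infty$. Then there is $w\in H^\infty_+$ with $|w|\le1$ on $\R$, $|w|=e^{-\beta}$ almost everywhere on $\Omega$, and $\|1-w\|_\rho\le2\|\beta\|_\rho$.
\end{lmm}
\begin{proof}
Let $\zeta(z)=\log\frac{z}{1-z/(2T)}$, which is $\log z$ if $T=\infty$. It maps the upper half-plane conformally onto the strip $0<\im\zeta<\pi$ and maps $\Omega$ onto $\R$. On $\Omega$ we have $1/\rho\le\zeta'\le2/\rho$. Thus $\beta=\varphi\circ\zeta$ with $\varphi\ge0$ and $\|\varphi\|_{L^2}^2\le2\|\beta\|_\rho^2$. The function
\begin{equation*}
H(\zeta)=\frac1\pi\int_\R\frac{\varphi(r)}{\cosh(\zeta-r-i\pi/2)}\dd r
\end{equation*}
is holomorphic on the strip and has non-negative real part. On the line $\im\zeta=y$ its Fourier transform is $\widehat\varphi(\nu)e^{(\pi/2-y)\nu}/\cosh(\pi\nu/2)$. As $y\downarrow0$ this converges in $L^2$ to $(1+\tanh(\pi\nu/2))\widehat\varphi(\nu)$. Since $\tanh$ is real, odd and bounded by $1$, the boundary function of $H$ on $\R$ has real part $\varphi$ and satisfies $\|H\|_{L^2}^2\le2\|\varphi\|_{L^2}^2$.

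Put $w=\exp(-H\circ\zeta)$. The statements on $|w|$ follow, and $|1-e^{-H}|\le|H|$ gives $\|1-w\|_\rho^2\le\|H\|_{L^2}^2\le4\|\beta\|_\rho^2$.
\end{proof}

\subsection{The inequality}

\begin{thrm}\label{thm:main}
Let $T\in(0,\infty]$ and $0\ne g\in L^1((0,2T),\C^{n\times n})$. Suppose that the Hankel operator of $g$ with horizon $T$ is Hilbert--Schmidt, with singular values $\sigma_k$. Then for every $\sigma>0$
\begin{equation}\label{eq:main}
\int_0^{2T}|g(t)|\dd t\ \ge\ \frac{\sigma}{50}\,\log\frac{\sum_k\sigma_k^2}{\sigma^2+\sum_{\sigma_k<\sigma}\sigma_k^2}.
\end{equation}
In particular, if the operator has finite rank $N$, then $\|g\|_{L^1(0,2T)}\ge\frac{1}{50}\sigma_N\log N$.
\end{thrm}
\begin{proof}
The last statement is the case $\sigma=\sigma_N$. By scaling we may take $\sigma=1$, so we have to show that $E\le e^{50K}(1+\delta^2)$. If $\sigma_1<1$, then $E=\delta^2$. We may therefore assume that $K\ge\sigma_1\ge1$.

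Let $\varepsilon=(120e^{18K})^{-2}$, let $\eta$ be as in Lemma~\ref{lem:commutator}, and put
\begin{equation*}
\lambda_j=20\cdot3^{j-1}(\delta+3\eta),\qquad j\ge1 .
\end{equation*}
Let $j_0\ge0$ be the number of indices with $\lambda_j<\sqrt E$. We claim that $j_0\le16K$.

The function $\omega\mapsto\|f_\omega\|_{L^2}$ is continuous, with limits $\sqrt E$ at $-\infty$ and $0$ at $+\infty$. For $j\le j_0$ we can thus choose $\omega_j$ such that $f_j=f_{\omega_j}$ has norm $\lambda_j$. On $\Omega$ define
\begin{equation*}
\phi_j=\frac{\sqrt\rho\,f_j}{\lambda_j^2},\qquad\beta_j=\frac18\sum_{l=j}^{j_0}|\phi_l|,\qquad\beta_{j_0+1}=0 .
\end{equation*}
Then $\|\phi_l\|_\rho\le1/\lambda_l$, and so $\|\beta_j\|_\rho\le3/(16\lambda_j)$. Lemma~\ref{lem:outer} provides $w_j\in H^\infty_+$ with $|w_j|\le1$, with $|w_j|=e^{-\beta_j}$ on $\Omega$ and with $\|1-w_j\|_\rho\le3/(8\lambda_j)$. As in \cite{MPS}, these factors make the sum $F=\sum_{j\le j_0}w_j\phi_j$ bounded:
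\begin{equation}\label{eq:Fbounded}
|F|\le8\sum_{j=1}^{j_0}(\beta_j-\beta_{j+1})e^{-\beta_j}\le8\int_0^\infty e^{-r}\dd r=8\qquad\text{a.e. on }\Omega .
\end{equation}

Next we split $f_j=h+(f_j-h)$ according to Lemma~\ref{lem:flat}. Using $\eta\le\lambda_j/60$ and $\delta+3\eta\le\lambda_j/20$, we obtain
\begin{align*}
\|(1-w_j)f_j\|_{L^2(\R)}&\le(\lambda_j+\eta)^2\|1-w_j\|_\rho+2(\delta+3\eta)\\
&\le\Big(\frac38\Big(\frac{61}{60}\Big)^2+\frac1{10}\Big)\lambda_j\le\frac{\lambda_j}2 .
\end{align*}
Since $w_jf_j$ lies in the range of $\chi_{\omega_j}$, it follows that
\begin{equation*}
\re\int_\Omega\langle g,w_j\phi_j\rangle\dd\tau
=\frac{\re\langle f,w_jf_j\rangle_{L^2(\R)}}{\lambda_j^2}
=\frac{\re\langle f_j,w_jf_j\rangle_{L^2(\R)}}{\lambda_j^2}\ge\frac12 .
\end{equation*}
Summing over $j$ and using \eqref{eq:Fbounded} gives $j_0/2\le8K$, as claimed.

As $3^{16}\le e^{18}$, we conclude that
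\begin{equation*}
\sqrt E\le\lambda_{j_0+1}\le20e^{18K}\Big(\delta+3K\sqrt{\log(1/\varepsilon)}+3\sqrt{\varepsilon E}\Big).
\end{equation*}
By the choice of $\varepsilon$ the last summand contributes $\frac12\sqrt E$, and $\log(1/\varepsilon)\le49K$. Hence
\begin{equation*}
\sqrt E\le40e^{18K}\big(\delta+21K^{3/2}\big)\le841K^{3/2}e^{18K}\sqrt{1+\delta^2}\le e^{25K}\sqrt{1+\delta^2},
\end{equation*}
where we used $K\ge1$ and $841\le e^7$.
\end{proof}

\begin{crllr}\label{cor:gramians}
Let $0<T<\infty$ and $\alpha,\beta>0$. Suppose that a system \eqref{eq:model} with $N\ge1$ states satisfies
\begin{equation*}
\int_0^T|B^*e^{tA^*}x|^2\dd t\ge\alpha^2|x|^2\qquad\text{and}\qquad\int_0^T|Ce^{tA}x|^2\dd t\ge\beta^2|x|^2
\end{equation*}
for all $x\in\K^N$. Then $\gamma_{2T}\ge\frac{\alpha\beta}{50n}\log N$.
\end{crllr}
\begin{proof}
We have $\Gamma=\mathcal O\mathcal R$ with $\mathcal Ru=\int_0^Te^{rA}Bu(r)\dd r$ and $(\mathcal Ox)(t)=Ce^{tA}x$. By hypothesis $\mathcal R^*$ and $\mathcal O$ are bounded below by $\alpha$ and $\beta$. So $\Gamma$ has rank $N$ and $\sigma_N\ge\alpha\beta$. Now apply Theorem~\ref{thm:main} and \eqref{eq:gain}.
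\end{proof}

If $A^*=-A$ and $B=C^*$, as for conservative schemes with collocated ports, then the two hypotheses are equivalent. For such schemes a uniform observability inequality alone rules out uniform bounds in the maximum norm, already on a fixed time interval.

\begin{xmpl}\label{ex:littlewood}\leavevmode
\begin{enumerate}
\item Let $g(t)=\sum_{k=1}^Nc_ke^{in_kt}$ with distinct integers $n_k$, and let $T=2\pi$. The singular values are the numbers $2\pi|c_k|$. Theorem~\ref{thm:main} thus gives
\begin{equation*}
\frac1{2\pi}\int_0^{2\pi}|g|\dd t\ge\frac{1}{100}\min_k|c_k|\,\log N,
\end{equation*}
which is the bound of \cite{Konyagin,MPS} up to the constant. The Dirichlet kernel shows that the logarithm is of the right order. The Fej\'er kernel shows that the sum over $\sigma_k<\sigma$ cannot be omitted from \eqref{eq:main}.
\item There is no such bound in discrete time. The delay $z^{-N}$ has $N$ Hankel singular values equal to $1$, and its BIBO gain is $1$.
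\end{enumerate}
\end{xmpl}

\section{A lower bound for energy-preserving models}\label{sec:lower}
An energy-preserving model can lose energy only through its ports. This yields both hypotheses of Corollary~\ref{cor:gramians}.

\begin{lmm}\label{lem:lyapunov}
Every energy-preserving model satisfies
\begin{equation*}
-(A+A^*)\le\|V\|^2BB^*\qquad\text{and}\qquad-(A+A^*)\le\|V^{-1}\|^2C^*C .
\end{equation*}
If it is controllable, then it is also observable.
\end{lmm}
\begin{proof}
Given $(x,u)$, define $\win$ and $\wout$ by \eqref{eq:waves} with $y=Cx+Du$. For $u=0$, Equation~\eqref{eq:balance} gives $-2\re x^*Ax\le|\wout|^2\le\|V^{-1}\|^2|Cx|^2$.

For $x=0$ it gives $|\win|=|\wout|$, so the linear map $u\mapsto\wout$ is injective and hence bijective. For any $x$ we can therefore choose $u$ such that $\wout=0$. Then $|u|\le\|V\||\win|$, and
\begin{equation*}
-2\re x^*Ax=2\re x^*Bu-|\win|^2\le2\|V\||B^*x||\win|-|\win|^2\le\|V\|^2|B^*x|^2 .
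\end{equation*}

Finally, let $Cx_0=0$. Polarising \eqref{eq:balance} with the pair $(x_0,0)$ yields $x_0^*(Ax+Bu)+(Ax_0)^*x=0$ for all $x$ and $u$. Thus $B^*x_0=0$ and $A^*x_0=-Ax_0$. The unobservable subspace is therefore $A^*$-invariant and contained in $\ker B^*$. For a controllable system it must be trivial.
\end{proof}

\begin{thrm}\label{thm:lower}
Let Assumption~\ref{ass:class} hold.
\begin{enumerate}
\item Every energy-preserving model with $N\ge1$ states satisfies
\begin{equation*}
\gamma_{2T}\ge\frac{1-\|e^{TA}\|^2}{50\,n\kappa}\log N,\qquad0<T<\infty .
\end{equation*}
\item Every energy-preserving model of McMillan degree $N\ge1$ satisfies
\begin{equation*}
\gamma_\infty\ge\frac{\log N}{50\,n\kappa}.
\end{equation*}
\item Let the transfer functions of a sequence of energy-preserving models converge to $\G$ pointwise on a right half-plane. Then their gains $\gamma_\infty$ tend to infinity, and there is a single bounded input whose outputs are not uniformly bounded. If the models are uniformly exponentially stable, then both statements hold on a fixed finite time interval.
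\end{enumerate}
\end{thrm}
\begin{proof}
(1) We may assume that $\vartheta=1-\|e^{TA}\|^2>0$. By Lemma~\ref{lem:lyapunov},
\begin{equation*}
\|V^{-1}\|^2\int_0^T|Ce^{tA}x|^2\dd t\ge|x|^2-|e^{TA}x|^2\ge\vartheta|x|^2,
\end{equation*}
and in the same way $\|V\|^2\int_0^T|B^*e^{tA^*}x|^2\dd t\ge\vartheta|x|^2$. So Corollary~\ref{cor:gramians} applies with $\alpha\beta=\vartheta/\kappa$.

(2) We may assume that $\gamma_\infty<\infty$. Restricting to the reachable subspace preserves \eqref{eq:balance} and the input-output map. By Lemma~\ref{lem:lyapunov} the restriction is minimal, so it has $N$ states. As $g\in L^1(0,\infty)$, its state matrix is Hurwitz. Now let $T\to\infty$ in (1).

(3) Combine (1) and (2) with Lemma~\ref{lem:degree} and the uniform boundedness principle.
\end{proof}

\begin{rmrk}\leavevmode
\begin{enumerate}
\item The constant $\kappa$ can be chosen independently of $\Ham$ and $P_0$. Parts (1) and (2) hold for any system \eqref{eq:model} that satisfies \eqref{eq:balance} with a form $\mathcal P$ of signature $(n,n)$.
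\item Theorem~\ref{thm:main} also constrains dissipative schemes, such as the upwind scheme of Example~\ref{ex:transport}. If $\gamma_{2T}\le\gamma$, then for every $\sigma>0$
\begin{equation*}
\sigma^2+\sum_{\sigma_k<\sigma}\sigma_k^2\ge e^{-50n\gamma/\sigma}\sum_k\sigma_k^2 .
\end{equation*}
As $\sum_k\sigma_k^2$ grows, a bounded gain thus requires proportionally many states that are almost uncontrollable or almost unobservable.
\end{enumerate}
\end{rmrk}

\section{Models attaining the lower bound}\label{sec:upper}
In this section we make the following additional assumption, which holds in particular for every constant Hamiltonian.

\begin{assumption}\label{ass:regular}
$\Ham$ is Lipschitz continuous, and the number of distinct eigenvalues of $P_1\Ham(\xi)$ does not depend on $\xi\in[a,b]$.
\end{assumption}

We split the system into pure delays and a more regular remainder, approximate the delays by all-pass filters, and then restore the energy balance by a spectral factorisation.

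Let $\Alg$ be the Sobolev space $H^1$ of $n\times n$ matrix functions on the imaginary axis. It consists of the Fourier transforms of the functions $\ell$ with $\int_\R(1+t^2)|\ell|^2\dd t<\infty$. Up to an equivalent norm it is a Banach algebra, and $\|\cdot\|_\M\le c\|\cdot\|_\Alg$. Let $\Alg_+$ be the subalgebra for which $\ell$ vanishes on $(-\infty,0)$, and let $\Pi_+$ be the orthogonal projection onto it. The elements of $\Alg_+$ are holomorphic on $\C_0$, continuous on $\overline{\C_0}$ and vanish at infinity.

With the $n\times n$ blocks $V_{jk}$ of $V$, put $\F(X)=(V_{21}+V_{22}X)(V_{11}+V_{12}X)^{-1}$. Whenever both values are defined,
\begin{equation}\label{eq:lft}
\F(X)-\F(X_0)=\big(V_{22}-\F(X_0)V_{12}\big)(X-X_0)(V_{11}+V_{12}X)^{-1} .
\end{equation}

\subsection{Decomposing the transfer function}
The function $\U$ below is the scattering matrix of \cite[Sec.~3.2]{SW}, taken in characteristic coordinates.

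\begin{lmm}\label{lem:structure}
Under Assumptions~\ref{ass:class} and~\ref{ass:regular}, the matrix $V$ in \eqref{eq:waves} can be chosen such that $\G=\F(\U)$ on a right half-plane, where $\U$ is inner and
\begin{equation*}
\U=\U_0+L,\qquad\U_0(s)=\diag(e^{-s\tau_1},\dots,e^{-s\tau_n}),\qquad L\in\Alg_+ .
\end{equation*}
Here $\tau_j=\int_a^b|\mu_j|^{-1}\dd\xi$, and $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of $P_1\Ham$.
\end{lmm}
\begin{proof}
Any two of the $\mu_j$ agree either everywhere or nowhere. Hence the spectral projections of $\Ham^{1/2}P_1\Ham^{1/2}$ are Lipschitz. Kato's transport equation for these projections \cite[Ch.~II]{Kato} gives a Lipschitz unitary $O$ with $O^*\Ham^{1/2}P_1\Ham^{1/2}O=\mu:=\diag(\mu_j)$. Put $\Sigma=\operatorname{sgn}\mu$ and $S=\Ham^{1/2}O(\Sigma\mu)^{-1/2}$. Then $S^*P_1S=\Sigma$ is constant, and $v=Sw$ transforms \eqref{eq:ode} into
\begin{equation}\label{eq:diag}
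w'=(s\mu^{-1}+M)w,\qquad M=-\Sigma\,(S^*P_0S+S^*P_1S'),
\end{equation}
where $\Sigma M$ is bounded and skew-adjoint. The entries $M_{jk}$ with $\mu_j\equiv\mu_k$ form a skew-adjoint block diagonal matrix. Its fundamental solution is unitary and commutes with $\mu$. After multiplying $S$ from the right by this solution, we may assume that $M_{jk}=0$ whenever $\mu_j\equiv\mu_k$.

Let $\Psi^s$ be the propagator of \eqref{eq:diag} from $a$ to $b$, and let $\Psi_0^s$ be the one for $M=0$. The entries of the $k$-th term in the Dyson series for $\Psi^s-\Psi^s_0$ are sums of $n^{k-1}$ integrals
\begin{equation*}
\int_{a<\xi_1<\dots<\xi_k<b}e^{s\varphi}\prod_{l=1}^kM_{j_lj_{l-1}}(\xi_l)\dd\xi_1\cdots\mathrm d\xi_k,\qquad
\varphi=\sum_{l=0}^k\int_{\xi_l}^{\xi_{l+1}}\mu_{j_l}^{-1}\dd\xi,
\end{equation*}
with $\xi_0=a$ and $\xi_{k+1}=b$. The phase $\varphi$ is bounded independently of $k$. In every non-zero integral, $\partial\varphi/\partial\xi_1=\mu_{j_0}^{-1}(\xi_1)-\mu_{j_1}^{-1}(\xi_1)$ is bounded away from zero. Substituting $\varphi$ for $\xi_1$ shows that the $k$-th term is the two-sided Laplace transform of a function which is supported in a fixed compact interval and bounded by $c^k/(k-1)!$. Hence $\Psi-\Psi_0\in\Alg$, and $\Psi$ and its derivative are bounded on the imaginary axis.

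With $Q_\pm=\frac12(\id\pm\Sigma)$ put $\win=Q_+w(b)+Q_-w(a)$ and $\wout=Q_+w(a)+Q_-w(b)$. Then $|\win|^2-|\wout|^2=[w^*\Sigma w]_a^b=[v^*P_1v]_a^b$, so these coordinates define a matrix $V$ as in \eqref{eq:waves}. For $\re s\ge0$ we have $(w^*\Sigma w)'=2(\re s)\,w^*\Sigma\mu^{-1}w\ge0$. Thus $|\wout|\le|\win|$, with equality if $\re s=0$, and $|w(a)|\le\sqrt2|\win|$. So $Q_-+Q_+\Psi^s$ has a uniformly bounded inverse on $\overline{\C_0}$, and
\begin{equation*}
\U(s)=(Q_++Q_-\Psi^s)(Q_-+Q_+\Psi^s)^{-1}
\end{equation*}
is inner. It maps $\win$ to $\wout$, whence $\G=\F(\U)$ by \eqref{eq:transfer}. The same formula with $\Psi_0$ gives $\U_0$. As in \eqref{eq:lft},
\begin{equation*}
L=\U-\U_0=(Q_--\U_0Q_+)(\Psi-\Psi_0)(Q_-+Q_+\Psi)^{-1}\in\Alg .
\end{equation*}
Since $L$ is also bounded and holomorphic on $\C_0$, it lies in $\Alg_+$ by the Paley--Wiener theorem.
\end{proof}

We next use a standard device for exponential polynomials, cf.\ \cite{AH}. There are rationally independent $\theta_1,\dots,\theta_q>0$ and $\alpha_j\in\mathbb N_0^q$ such that $\tau_j=\alpha_j\cdot\theta$. To see this, let the entries of $\theta^0\in\R^q$ form a basis of the rational span of the $\tau_j$, and write $\tau_j=r_j\cdot\theta^0$ with $r_j\in\mathbb Q^q$. Write $\theta^0=\sum_k\theta_kv_k$ with $\theta_k>0$ and linearly independent $v_k\in\mathbb Q^q$ so close to $\theta^0$ that all $r_j\cdot v_k$ are positive. Then rescale the $v_k$ to clear denominators.

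For $z\in\C^q$ put $\Delta(z)=\diag(z^{\alpha_1},\dots,z^{\alpha_n})$. Then $\U_0(s)=\Delta(e^{-s\theta})$, where $e^{-s\theta}=(e^{-s\theta_k})_k$.

\begin{lmm}\label{lem:polydisc}
Let the hBCS in Lemma~\ref{lem:structure} be BIBO stable. Then $V_{11}+V_{12}\U$ has a bounded inverse on $\overline{\C_0}$, and $V_{11}+V_{12}\Delta$ is invertible on the closed unit polydisc.
\end{lmm}
\begin{proof}
The function $\G$ extends boundedly and continuously to $\overline{\C_0}$ and is holomorphic on $\C_0$. The upper block of $V^{-1}\left[\begin{smallmatrix}\id\\\G\end{smallmatrix}\right]$ is the inverse of $V_{11}+V_{12}\U$ for large $\re s$, and hence on all of $\overline{\C_0}$.

Let $p=\det(V_{11}+V_{12}\Delta)$. As $L$ vanishes at infinity, $|p(e^{-s\theta})|\ge c_0>0$ for all $s\in\overline{\C_0}$ of large modulus. In particular $p(0)\ne0$. By Kronecker's theorem, $|p|\ge c_0$ on the distinguished boundary of each polydisc $\mathbb P_r=\{z\mid|z_k|\le e^{-r\theta_k}\text{ for all }k\}$ with $r\ge0$. The set of $r$ for which $p$ has no zero in $\mathbb P_r$ is non-empty and open in $[0,\infty)$. It is also closed, because the maximum principle for $1/p$ gives $|p|\ge c_0$ on every such $\mathbb P_r$. So it contains $r=0$.
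\end{proof}

\subsection{Approximating the delays}
Let $\mathfrak b(z)=\frac{z-1/e}{1-z/e}$, an automorphism of the unit disc, and for $0<R\le\infty$ let
\begin{equation*}
\Theta_R(s)=\frac{1-s}{1+s}\prod_{0<2\pi j\le R}\frac{(1-s)^2+(2\pi j)^2}{(1+s)^2+(2\pi j)^2} .
\end{equation*}
The infinite product converges locally uniformly for $\re s>-1$. Euler's product formula gives $\Theta_\infty(s)=\sinh\frac{1-s}2\big/\sinh\frac{1+s}2=\mathfrak b(e^{-s})$. For $2\le R<\infty$ define
\begin{equation*}
z_R(s)=\big(\mathfrak b^{-1}(\Theta_{\theta_kR}(\theta_ks))\big)_{k=1}^q .
\end{equation*}
The $k$-th component is a real rational inner function of degree $\theta_kR/\pi+O(1)$. As $R\to\infty$, $z_R(s)\to e^{-s\theta}$ uniformly on a neighbourhood of each compact subset of $\overline{\C_0}$.

\begin{lmm}\label{lem:delay}
The derivatives $z_R'$ are bounded on the imaginary axis, uniformly in $R\ge2$. Let $F$ be a matrix function that is holomorphic near the closed unit polydisc. Then $\|F\circ z_R\|_\M\le c\log R$, and for each $1<p<\infty$ the Fourier multiplier norms of $F\circ z_R$ on $L^p(\R)$ are bounded uniformly in $R$.
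\end{lmm}
\begin{proof}
The zeros of $\Theta_\infty$ are $1+2\pi ij$, $j\in\mathbb Z$. At $s=i\omega$, the derivative of the Blaschke product formed from any subset of them has modulus $\sum_j2/(1+(\omega-2\pi j)^2)$, summed over that subset. This proves the first claim. With $F_R(\omega)=F(z_R(i\omega))$ and $d(\omega)=1+\big||\omega|-R\big|$, it also gives
\begin{equation}\label{eq:outside}
|F_R'(\omega)|\le\frac{c}{d(\omega)}\quad\text{for }|\omega|\ge R,\qquad|F_R'(\omega)|\le\frac{cR}{\omega^2}\quad\text{for }|\omega|\ge2R .
\end{equation}

For $|\omega|\le R$ we use the omitted zeros instead. The vector $\nu_R(\omega)$ with the unimodular components $(\Theta_\infty/\Theta_{\theta_kR})(i\theta_k\omega)$ satisfies $|\nu_R'|\le c/d$ there. Moreover, $F_R(\omega)=\widetilde F(e^{-i\omega\theta},\nu_R(\omega))$, where
\begin{equation*}
\widetilde F(z,\nu)=F\big((\mathfrak b^{-1}(\mathfrak b(z_k)/\nu_k))_k\big)
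\end{equation*}
is smooth on the $2q$-dimensional torus and independent of $R$. Expanding $\widetilde F$ in a Fourier series in $z$, we obtain for $|\omega|\le R$
\begin{equation}\label{eq:inside}
F_R(\omega)=\sum_{\alpha\in\mathbb Z^q}e^{-i\omega\alpha\cdot\theta}m_\alpha(\omega),\qquad|m_\alpha|+d\,|m_\alpha'|\le c_\alpha,
\end{equation}
with a summable sequence $(c_\alpha)$ that does not depend on $R$.

Cut the line at $-R$, $0$ and $R$. On each of the four pieces, $F_R$ or the $m_\alpha$ satisfy the hypothesis of the Marcinkiewicz multiplier theorem after a translation by $\pm R$. The exponentials in \eqref{eq:inside} act as shifts. This proves the claim on $L^p$.

For the total variation we use the Carlson--Beurling inequality $\|m\|_\M\le c\|m\|_{L^2}^{1/2}\|m'\|_{L^2}^{1/2}$ for $m\in H^1(\R)$, see \cite{BTW}. Take the piecewise linear partition of unity whose nodes are $\pm3R$ and the points $\pm R(1\pm2^{-l})$ with $0\le l\le\log_2R$. It consists of $O(\log R)$ hat functions $\psi$ and one function $\psi_\infty$, which vanishes for $|\omega|\le2R$ and equals $1$ for $|\omega|\ge3R$. We show that each of them contributes at most $c$.

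Four of the hat functions have $R$ or $-R$ in their support. These supports have length comparable to $1$ and $F_R'$ is bounded, so $\|\psi F_R\|_\M\le c$. On the support of any other hat function, $d$ is comparable to the length of that support and $|\psi'|\le c/d$. If the support lies outside $[-R,R]$, then \eqref{eq:outside} gives $\|\psi F_R\|_\M\le c$. If it lies inside, then \eqref{eq:inside} gives $\|\psi m_\alpha\|_\M\le cc_\alpha$, and we sum over $\alpha$.

Finally, $\|\psi_\infty\|_\M$ is independent of $R$. By \eqref{eq:outside}, the function $\psi_\infty(F_R-F_R(\infty))$ has $L^2$-norm $O(R^{1/2})$ and its derivative has $L^2$-norm $O(R^{-1/2})$. So $\|\psi_\infty F_R\|_\M\le c$ as well.
\end{proof}

\subsection{Construction of the models}

\begin{thrm}\label{thm:upper}
Consider a BIBO stable hBCS satisfying Assumptions~\ref{ass:class} and~\ref{ass:regular}. For all sufficiently large $R$ there is a minimal energy-preserving model over $\K$, with $N_R$ states, state matrix $A_R$ and transfer function $\G_R$, such that the following hold with constants independent of $R$.
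\begin{enumerate}
\item As $R\to\infty$, we have $N_R/R\to(\tau_1+\dots+\tau_n)/\pi$, and $\G_R\to\G$ uniformly on compact subsets of $\overline{\C_0}$.
\item The BIBO gain satisfies $c^{-1}\log N_R\le\gamma_\infty\le c\log N_R$.
\item For each $1<p<\infty$, the gain on $L^p(0,\infty)$ is at most $c_p$.
\item $\|e^{tA_R}\|\le ce^{-t/c}$ for all $t\ge0$.
\end{enumerate}
\end{thrm}
\begin{proof}
\emph{Step 1: a rational inner approximation of $\U$.} Put $\U_{0,R}=\Delta\circ z_R$ and $Y_R=\U_{0,R}+L$. On the imaginary axis $\U$, $\U_0$ and $\U_{0,R}$ are unitary, so that
\begin{equation*}
\Xi_R:=Y_R^*Y_R-\id=(\U_{0,R}-\U_0)^*L+L^*(\U_{0,R}-\U_0).
\end{equation*}
There $\U_{0,R}-\U_0$ and its derivative are uniformly bounded and tend to zero pointwise. By dominated convergence $\Xi_R\to0$ in $\Alg$. For large $R$, Banach's fixed point theorem therefore yields a solution $Z_R\in\Alg_+$ of
\begin{equation*}
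Z_R=\Pi_+(\Xi_R-Z_R^*Z_R),\qquad\|Z_R\|_\Alg\le2\|\Xi_R\|_\Alg .
\end{equation*}
Every pointwise self-adjoint $\Xi\in\Alg$ equals $\Pi_+\Xi+(\Pi_+\Xi)^*$. Hence $(\id+Z_R)^*(\id+Z_R)=Y_R^*Y_R$, and
\begin{equation*}
\U_R=Y_R(\id+Z_R)^{-1}
\end{equation*}
is inner. It is continuous on $\overline{\C_0}\cup\{\infty\}$. So the reflection $\U_R(s)=(\U_R(-\bar s)^*)^{-1}$ extends it meromorphically to the Riemann sphere, and $\U_R$ is rational. If $\K=\R$, all steps preserve real impulse responses, so $\U_R$ is real. Furthermore,
\begin{equation}\label{eq:LR}
L_R:=\U_R-\U_{0,R}=(L-\U_{0,R}Z_R)(\id+Z_R)^{-1}\to L\quad\text{in }\Alg_+ .
\end{equation}

A rational inner function has a minimal realisation which satisfies $\frac{\mathrm d}{\mathrm dt}|x|^2=|\win|^2-|\wout|^2$ for its input $\win$ and output $\wout$, and all its non-zero Hankel singular values equal $1$, see \cite[Thm.~5.1]{Glover}. Its degree is thus the squared Hilbert--Schmidt norm of its Hankel operator. By \eqref{eq:LR}, the degree $N_R$ of $\U_R$ satisfies $\sqrt{N_R}=\sqrt{\deg\U_{0,R}}+O(1)$. Since $\deg\U_{0,R}=\frac R\pi\sum_j\tau_j+O(1)$, this gives the first limit in (1).

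\emph{Step 2: imposing the boundary conditions.} By Lemma~\ref{lem:polydisc}, the inverses $(V_{11}+V_{12}\U_{0,R})^{-1}$ are uniformly bounded on $\overline{\C_0}$. By \eqref{eq:LR}, $L_R(s)$ is uniformly small when $R$ and $|s|$ are large. On compact sets $\U_R\to\U$ uniformly, and $V_{11}+V_{12}\U$ is invertible. Hence, for large $R$, the inverses $(V_{11}+V_{12}\U_R)^{-1}$ are uniformly bounded on $\overline{\C_0}\cup\{\infty\}$.

In the realisation of $\U_R$ from Step~1 we can therefore solve $u=V_{11}\win+V_{12}\wout$ for $\win$ in terms of $x$ and $u$, and define $y$ by \eqref{eq:waves}. This yields an energy-preserving model with transfer function $\G_R=\F(\U_R)$, and completes the proof of (1). The passage from $\win$ to $u$ is a state feedback together with an invertible change of input. So the model is controllable, and it is minimal by Lemma~\ref{lem:lyapunov}. As $\G_R$ is bounded on $\C_0$, the matrix $A_R$ is Hurwitz.

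\emph{Step 3: the gains.} By Lemma~\ref{lem:polydisc}, $F=\F\circ\Delta$ is holomorphic near the closed unit polydisc. By \eqref{eq:lft},
\begin{equation}\label{eq:GR}
\G_R=F\circ z_R+\big(V_{22}-(F\circ z_R)V_{12}\big)\,L_R\,(V_{11}+V_{12}\U_R)^{-1} .
\end{equation}
The three factors of the last term are uniformly bounded on the imaginary axis. The derivatives of the first and the third are bounded by $c$ and $c(1+|L_R'|)$ respectively. So this term is bounded in $\Alg$, and hence in $\|\cdot\|_\M$. Lemma~\ref{lem:delay} now gives (3) and the upper bound in (2). The lower bound is Theorem~\ref{thm:lower}(2).

\emph{Step 4: uniform decay.} Let $g_R$ be the impulse response and let $T>0$. The Hankel operator of $g_R(T+\cdot)$ with infinite horizon is $\mathcal Oe^{TA_R}\mathcal R$, with $\mathcal O$ and $\mathcal R$ defined as in Corollary~\ref{cor:gramians}, but on $(0,\infty)$. As in the proof of Theorem~\ref{thm:lower}(1), $\mathcal O$ and $\mathcal R^*$ are bounded below by $\|V^{-1}\|^{-1}$ and $\|V\|^{-1}$. So this Hankel operator has norm at least $\|e^{TA_R}\|/\kappa$.

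Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. The function $(1-\psi(\cdot/T))g_R$ agrees with $g_R$ on $(T,\infty)$, so the supremum of its Fourier transform bounds the same norm from above. That Fourier transform is the difference between $\G_R$ and a mollification of $\G_R$ at scale $1/T$. By \eqref{eq:GR}, the $\G_R$ are uniformly bounded and uniformly $\frac12$-H\"older continuous on the imaginary axis. Hence $\|e^{TA_R}\|\le c\min\{1,T^{-1/2}\}$, and (4) follows from the semigroup property.
\end{proof}

\begin{xmpl}\leavevmode
\begin{enumerate}
\item For the transport equation of Example~\ref{ex:transport}, the models are $\mathfrak b^{-1}\circ\Theta_R$. They take every odd degree, and multiplying by $\frac{1-s}{1+s}$ at most triples the gain. So for $N\ge2$ the infimum of the BIBO gains of the scalar all-pass filters of degree $N$ lies between $\frac1{50}\log N$ and $c\log N$.
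\item The string with a boundary damper is shown to be BIBO stable in \cite[Sec.~3.5]{SW}. It has $P_0=0$ and a constant Hamiltonian, so both Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper} apply. The optimal growth of the gain of its convergent energy-preserving models is exactly of order $\log N$.
\end{enumerate}
\end{xmpl}

\section{Conclusion}
\subsection{A conjecture}
The lower bound needs no regularity of $\Ham$, whereas our construction uses Assumption~\ref{ass:regular} to separate the delays from the rest of the impulse response. We have not been able to remove this assumption, but we expect that the rate does not depend on it.

\begin{cnjctr}
Every BIBO stable hBCS satisfying Assumption~\ref{ass:class} has a sequence of energy-preserving models whose transfer functions converge to $\G$ on $\C_0$ and whose gains are $O(\log N)$ in their McMillan degree $N$.
\end{cnjctr}

\subsection{Outlook}
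The models of Theorem~\ref{thm:upper} are built in the frequency domain. We have proved neither a rate of convergence for them nor an approximation of the state. It would be useful to know whether a logarithmic gain is compatible with spectral accuracy, or whether more accurate energy-preserving schemes must have larger gains. We have also made no attempt to optimise the constant $\frac1{50}$.

By Example~\ref{ex:littlewood}(2), fully discrete schemes can escape the lower bound if the time step divides all travel times. It remains to determine how large their gain must be for other time steps and for variable coefficients.

\end{document}
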